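# The Sharp Statistical Cost of Depth Expansion in Normalized Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deeper networks often reach lower test error, but it is not known how much data is needed before an added block can be trusted to help. Cheng et al. (2026) showed that inserting a residual block into a trained normalized network creates a nearby *jumpboard* model of lower risk. Their final model keeps this gain up to a penalty $\widetilde O(\sqrt{d/M})$, where $d$ counts all parameters of the network and $M$ is the sample size. We determine the optimal penalty. For a steepest-descent jumpboard at small distance $\eta$, it has order

$$
\Lambda\eta\left(\sqrt{\frac{\log(1/\delta)+\log\log(1/\eta)}{M}}+\frac{\sqrt{\min\{\kappa,M\}\min\{p,M\}}}{M}\right).
$$

Here $p$ is the number of block parameters, $\Lambda$ is the Lipschitz constant of the loss in them, and $\kappa$ is the noise-to-signal ratio of their gradient. A rule computed from the data attains this penalty, harms the old model with probability at most $\delta$, and retains the earlier guarantee. It needs neither smoothness nor convexity. Lower bounds for normalized ReLU networks show that no method of training the block can improve any term by more than an absolute constant.

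## 1 Introduction

Test loss tends to fall when networks and data sets grow together [4, 5]. The smallest instance of this phenomenon is the insertion of one residual block into a trained model $f^*_{\rm old}$.

Cheng et al. [1] gave a framework for this step. If the block has a first-order descent direction, a short move along it yields a jumpboard model whose population risk is lower by some $\Delta_R>0$. Their main theorem states that, with high probability,

$$
R(f_{\rm new})\le R(f^*_{\rm old})-\Delta_R-\Delta_{\rm ERM}+2\epsilon_M,\qquad \epsilon_M=\widetilde O\big(B_\ell\sqrt{d/M}\big), \tag{1}
$$

where $\Delta_{\rm ERM}\ge0$ is any further gain in training loss and $B_\ell$ bounds the loss. They also prove two test-set versions.

The gain and the penalty in (1) live on different scales. The margin $\Delta_R$ comes from a short move of one block, while $\epsilon_M$ pays for every setting of the whole network. The inequality is therefore empty once $d$ is comparable to $M$, and it does not exclude that the new model is worse than the old one. Moreover, the model $f_{\rm new}$ in (1) is defined through the population jumpboard, which the learner does not know.

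We address these issues with the scheme

$$
\text{estimated direction}\;\longrightarrow\;\text{local certificate}\;\longrightarrow\;\text{certified selection}.
$$

We make three contributions. First, we prove population and test-set guarantees whose penalty shrinks with the step length and does not involve $d$. The same rule also satisfies (1), with the same constants. Second, we prove matching lower bounds. They show that gradient noise and block size enter the optimal penalty as a product, so that either one being small is enough. Third, we obtain the sample complexity of safe depth expansion up to absolute constants. As the block grows, its contribution is first linear in $p$, then proportional to $\sqrt p$, and finally constant.

## 2 Related Work

Two papers continue [1]. Zhang et al. [2] sharpen the probability that training and test gradients are aligned. This controls the sign of the test margin, and their risk comparison keeps the penalty $2(\epsilon_M+\epsilon_K)$ of [1]. Liu et al. [3] show that the descent condition of [1] is also necessary for first-order improvement. Earlier analyses of blockwise training rely on boosting [6, 7].

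Several of our tools have precedents. Accepting an update only when a confidence bound beats a baseline appears in safe policy improvement [8] and is close to the reliable model selection of Lawrence et al. [9]. Carmon and Hinder [10] found a double-logarithmic price for an unknown distance in convex optimization. Hard instances built on an exponentially large packing go back to Feldman [11], and Magen and Shamir [12] use Lipschitz top maps to rule out size-independent uniform convergence. We also use standard chaining and the mean estimator of Lugosi and Mendelson [13]. To our knowledge, the product rate and its lower bound are new. Appendix A compares the closest results.

## 3 Notation and Assumptions

We work in the setting of [1]. The training and test samples are independent and i.i.d. from $\mathcal D$, with sizes $M=2n$ and $K$. The two halves of the training sample are $S_1$ and $S_2$. The population, training and test risks are $R$, $\mathcal L_{\rm train}$ and $\mathcal L_{\rm test}$. We write $a\wedge b=\min\{a,b\}$.

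The old model is $f^*_{\rm old}=f_{\rm top}\circ f_{\rm bot}$. Inserting a block $h_\theta$ with $h_0=0$ gives

$$
f_\theta(x)=f_{\rm top}\big(z+h_\theta(z)\big),\qquad z=f_{\rm bot}(x),\qquad \theta\in\Theta=\{\theta\in\mathbb R^p:\|\theta\|\le b\}.
$$

A smaller closed convex neighborhood of $0$, such as the one given by the norm constraints in [1], reduces to this case by nearest-point projection. The class $\mathcal H_{\rm new}$ contains every $f_\theta$. It also contains the output $f_{\rm alg}$ of an arbitrary training algorithm, which may retrain all layers.

The old model is fixed, and hence independent of both samples. This is the convention of the alignment theorems in [1, 2] and of the finite-sample result in [3]. A uniform bound such as (1) does not need it, but Proposition 1 shows that our bound does.

The *gain* of a model is $\Delta(f)=R(f^*_{\rm old})-R(f)$. Its empirical versions on the training sample, on $S_2$ and on the test sample are $\Delta_{\rm train}$, $\Delta_2$ and $\Delta_{\rm test}$. We abbreviate $\Delta(f_\theta)$ to $\Delta(\theta)$, and put

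$$
\Delta_{\rm ERM}(\theta)=\big(\mathcal L_{\rm train}(f_\theta)-\mathcal L_{\rm train}(f_{\rm alg})\big)_+ .
$$

When $f_\theta$ is the population jumpboard, $\Delta(\theta)$ and $\Delta_{\rm ERM}(\theta)$ are the two gains in (1).

**Assumption 1 (differentiability at zero).** Almost surely, $\zeta=\nabla_\theta\,\ell(f_\theta(x),y)|_{\theta=0}$ exists. With $\bar\mu=\mathbb E\zeta$, the derivative of $\eta\mapsto R(f_{\eta v})$ at zero is $\langle\bar\mu,v\rangle$.

**Assumption 2 (Lipschitz boundedness).** The loss takes values in $[0,B_\ell]$, and $\theta\mapsto\ell(f_\theta(x),y)$ is $\Lambda$-Lipschitz.

Both follow from the hypotheses of [1], with $\Lambda=L_\ell L_{\rm top}L^{(p)}B_*$ in the notation used there. Normalization supplies the bound $B_*$ on hidden states.

The descent condition of [1] says that $\bar\mu\ne0$. In that case we put $u=-\bar\mu/\|\bar\mu\|$ and call $f_{\eta u}$ a *steepest-descent jumpboard*. Fix confidence levels $0<\delta\le\delta'\le1/2$, let $\Sigma={\rm Cov}(\zeta)$, and define

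$$
\kappa=\frac{\operatorname{tr}\Sigma+\lambda_{\max}(\Sigma)\log(2/\delta')}{\|\bar\mu\|^2},\qquad
\rho(\theta)=\operatorname{dist}(\theta,\mathbb R\bar\mu),\qquad
t(r)=\log\frac{4\big(\log_2(2b/r)\big)^2}{\delta}.
$$

We set $\kappa=\infty$ if $\bar\mu=0$, and read $r\sqrt{t(r)}$ as $0$ at $r=0$.

Finally, let $\mathfrak r_m$ be any deterministic bound on the Rademacher complexity of $\ell\circ\mathcal H_{\rm new}$ on $m$ points, and put

$$
\epsilon_m=2\mathfrak r_m+3B_\ell\sqrt{\log(2/\delta)/(2m)}.
$$

The bound in [1, Lemma 1] gives exactly the $\epsilon_M$ of (1). The choice $\mathfrak r_m=\infty$ is also allowed.

**Selection rule.** The following rule, with a parameter $\tau\ge0$, replaces the selection by training loss in [1].

1. Estimate $\bar\mu$ from $S_1$ by the estimator $\hat\mu$ of [13], recalled in Appendix C. For constant $\delta'$ the sample mean suffices. Let $\mathbb L$ be a line through $0$ and $\hat\mu$.
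2. Give each $f_\theta$ the *local score* $\Delta_2(\theta)-\operatorname{pen}(\theta)-\tau\Lambda\|\theta\|$, where
$$
\operatorname{pen}(\theta)=13\Lambda\left(\|\theta\|\sqrt{\frac{t(\|\theta\|)}{n}}+\operatorname{dist}(\theta,\mathbb L)\sqrt{1\wedge\frac pn}\right).
$$
3. Give each $f\in\{f_{\rm alg}\}\cup\{f_\theta:\theta\in\Theta\}$ the *global score* $\Delta_{\rm train}(f)-\epsilon_M-\tau B_\ell$.
4. Return a model $f_{\rm new}$ with the highest score of either kind.

The maximum exists by compactness. The rule does not know $\bar\mu$, $\Sigma$ or the length of a good step.

## 4 Main Results

Assumptions 1 and 2 are in force, and $C$ is an absolute constant. Define the local cost

$$
\epsilon_{\rm loc}(\theta)=\Lambda\|\theta\|\sqrt{\frac{t(\|\theta\|)}M}+\Lambda\left(\rho(\theta)+\|\theta\|\sqrt{1\wedge\frac\kappa M}\right)\sqrt{1\wedge\frac pM}.
$$

For a steepest-descent jumpboard this is

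$$
\epsilon_{\rm loc}(\eta u)=\Lambda\eta\left(\sqrt{\frac{t(\eta)}M}+\frac{\sqrt{(\kappa\wedge M)(p\wedge M)}}{M}\right). \tag{2}
$$

**Theorem 1 (Population risk).** Take $\tau=0$. With probability at least $1-2\delta-\delta'$, simultaneously for all $\theta\in\Theta$,

$$
R(f_{\rm new})\le R(f^*_{\rm old})-\max\Big\{0,\;\;\Delta(\theta)-C\epsilon_{\rm loc}(\theta),\;\;\Delta(\theta)+\Delta_{\rm ERM}(\theta)-2\epsilon_M\Big\}.
$$

With only the first and third entries, the probability is at least $1-2\delta$. If the rule uses only the local scores of points on $\mathbb L$, the first two entries remain valid with $1\wedge p/M$ replaced by $1$.

The first entry says that expansion does no harm, at any sample size. The second is the new rate. The third is (1), now attained without knowledge of $\mathcal D$. By the last sentence, a one-dimensional search attains the new rate whenever $p\ge M$.

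**Theorem 2 (Test risk).** Take $\tau=\tau_K=\sqrt{2\log(2/\delta)/K}$. Let $\theta\in\Theta$ be fixed or depend on the training sample, and put $D=\max\{\Delta(\theta),\Delta_{\rm test}(\theta)\}$. With probability at least $1-3\delta-\delta'$,

$$
\mathcal L_{\rm test}(f_{\rm new})\le\mathcal L_{\rm test}(f^*_{\rm old})-\max\Big\{0,\;\;D-C\epsilon_{\rm loc}(\theta)-2\Lambda\|\theta\|\tau_K,\;\;D+\Delta_{\rm ERM}(\theta)-2\epsilon_M-2B_\ell\tau_K\Big\}.
$$

With only the first and third entries, the probability is at least $1-3\delta$.

This covers both the population jumpboard and the training-set jumpboard of [1]. Since $B_\ell\tau_K\le\frac23\epsilon_K$, the third entry already implies the train/test inequality of [1, Theorem 3], which is the one used in [2].

For the lower bounds we rescale the loss and the parameter so that $\Lambda=1$ and $b=1/2$. Fix $0<G\le1/4$ and $0\le\sigma\le1/4$, and put $\kappa_0=\sigma^2/G^2$. An *instance* consists of an old network, a block with $p$ parameters, a loss and a distribution that satisfy Assumptions 1 and 2 with $\|\bar\mu\|=G$ and $\operatorname{tr}\Sigma\le\sigma^2$.

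A *block rule* is any procedure, possibly randomized, that knows everything except $\mathcal D$, sees $M$ samples, and returns $\hat\theta\in\Theta$. It is *$\delta$-safe* if $\mathbb P(\Delta(\hat\theta)<0)\le\delta$ on every instance. It is *$\delta$-test-safe* if the same holds for $\Delta_{\rm test}$.

**Theorem 3 (Every term is necessary).** Fix a block rule and numbers $\varepsilon,\Gamma>0$.

**(a)** Let $p\ge2$ and $0\le\omega<1$, and suppose that
$$
\Gamma\le\tfrac1{512}\max\Big\{\omega,\sqrt{1\wedge\kappa_0/M}\Big\}\sqrt{1\wedge p/M}.
$$
There are an instance and a unit descent direction $v$ with $\rho(v)\le\omega$ such that
$$
|\Delta(\eta v)-\Gamma\eta|\le2\varepsilon\ \text{ for all }\eta\in[0,b],\qquad\text{but}\qquad\mathbb P\big(\Delta(\hat\theta)>\varepsilon\big)\le e^{-p/64}.
$$

**(b)** Let $J\ge1$ be an integer, let the rule be $\delta$-safe, and suppose that $\Gamma\le\frac1{32}\sqrt{1\wedge\log(J/\delta)/M}$. There are an instance and $\eta\in[2^{1-J}b,b]$ such that $\Delta(\eta u)\ge\Gamma\eta$, but $\mathbb P(\Delta(\hat\theta)>\varepsilon)\le(\delta/J)^{1/4}$.

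**(c)** Let the rule be $\delta$-test-safe, and suppose that $\Gamma\le\frac1{32}\sqrt{1\wedge\log(1/\delta)/K}$. There is an instance such that $\Delta(bu)\ge\Gamma b$, but $\mathbb P(\Delta_{\rm test}(\hat\theta)>\varepsilon)\le16\delta^{7/8}$.

Each instance consists of an RMSNorm layer, a zero-output ReLU block and a $1$-Lipschitz ReLU top network.

The number $\varepsilon$ is arbitrary. Below these thresholds, therefore, a rule can be forced to lose essentially the entire margin.

To combine the bounds, let $M^*$ be the least even sample size at which some $\delta$-safe block rule has the following property. On every instance, and for every $\eta\in[2^{1-J}b,b]$ with $\Delta(\eta u)\ge\Gamma\eta$, it gains at least $\Delta(\eta u)/2$ with probability at least $3/4$.

**Corollary 1 (Sample complexity of safe depth expansion).** For $\delta\le1/100$ and $0<\Gamma\le2^{-10}$, up to absolute constants,

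$$
M^*\asymp\frac{\log(J/\delta)}{\Gamma^2}+\min\left\{\frac p{\Gamma^2},\ \frac{\sqrt{\kappa_0\,p}}{\Gamma},\ \frac{\kappa_0}{\Gamma^2}\right\}.
$$

For general $\Lambda$, replace $\Gamma$ by $\Gamma/\Lambda$.

**Proposition 1 (Independence cannot be dropped).** Suppose the old network may depend arbitrarily on the training sample. For every $M$ and every block rule, there is such a problem with $p=1$, $\Lambda=1$, $\operatorname{tr}\Sigma\le\|\bar\mu\|^2$ and $\Delta(\eta u)\ge\eta/2$ for all $\eta\in[0,b]$, on which $\mathbb P(\Delta(\hat\theta)>0)\le1/2$.

Limited dependence is allowed. If the old model and the insertion layer are chosen from a fixed list of $2^k$ options, a union bound gives the population guarantee for the rule run at levels $2^{-k}\delta$ and $2^{-k}\delta'$.

## 5 Proof Roadmap

**Only transverse motion pays for dimension.** A move along a fixed line is a one-dimensional estimation problem. A move of length $r$ away from the line adds an error of order $\Lambda r\sqrt{1\wedge p/n}$. Appendix B proves this at all scales at once.

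**The gradient makes the transverse motion short.** The estimated line passes within $O(\eta\sqrt{1\wedge\kappa/M})$ of $\eta u$. Multiplying this distance by the transverse price gives the product in (2).

**The best certificate wins.** Every score is a lower confidence bound on a gain, and the old model has local score zero. For $\tau=0$ this gives

$$
\Delta(f_{\rm new})\ \ge\ \text{highest score}\ \ge\ \max\{0,\ \Delta(\theta)-2\operatorname{pen}(\theta)\}.
$$

Appendices C and D give the details.

**A narrow valley can be hidden.** For Theorem 3(a) we place $e^{\Omega(p)}$ disjoint valleys within the cone of directions that the gradient samples cannot distinguish. Only one valley lowers the population risk. The cone has angle of order $\sqrt{1\wedge\kappa_0/M}$. The walls of the true valley can have slope of order $\sqrt{1\wedge p/M}$ without being detected. The hidden gain per unit step is the product of the two, as shown in Appendix E.

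## 6 Roles of Depth, Width, and Data

**Depth.** If $\bar\mu\ne0$, then $\Delta(\eta u)\ge\eta\|\bar\mu\|/2$ for all small $\eta$, but in a ReLU network this range of $\eta$ can be very short. To certify such a margin through (1), the sample size must grow like $d/\eta^2$. By Theorem 1 with constant $\delta'$, half the margin is retained once

$$
M\gtrsim\frac{\Lambda^2}{\|\bar\mu\|^2}\big(t(\eta)+\kappa\big).
$$

The dependence on $\eta$ is only doubly logarithmic. Theorem 1 also applies at the first-order saturation point $\bar\mu=0$ of [3]. There it captures higher-order gains at cost $O(\Lambda\|\theta\|\sqrt{(p+t(\|\theta\|))/M})$.

**Width.** For a bias block $h_\theta\equiv\theta$, the vector $\zeta$ is the activation gradient studied in [1, 2]. The uniformly active regime of [1] has $\|\bar\mu\|^2\asymp N$, $\operatorname{tr}\Sigma=O(N)$ and $\lambda_{\max}(\Sigma)=O(1)$ at width $N$. Then $\kappa=O(1+\log(2/\delta')/N)$, and the second term of (2) is absorbed by the first. The whole block costs no more than one scalar parameter.

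Gradient alignment alone does not ensure a usable gain. The bound of [2] makes misalignment unlikely as soon as $M,K\gg\kappa_0$. Yet for small $\Gamma$, when $p\ge M$ and $M\ll\kappa_0/\Gamma^2$, Theorem 3(a) shows that no block rule is sure to keep any fixed fraction of the margin.

**Data.** Suppose $\kappa_0\Gamma^2\le p\le\kappa_0/\Gamma^2$. Then the second term of Corollary 1 equals $\sqrt{\kappa_0p}/\Gamma$, so quadrupling the block at most doubles the data requirement. Below this range the term is linear in $p$. Above it, further parameters are free at fixed $\kappa_0$ and $\Gamma$. The rest of the network affects this requirement only through $\Lambda$, $\kappa_0$ and the gain along the descent ray.

## 7 Discussion and Conclusion

We have determined the worst-case statistical cost of retaining a jumpboard margin under Lipschitz assumptions. A single rule attains it, does no harm with high probability, and keeps the guarantee (1).

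The results have limits. The constant $\Lambda$ may grow with the architecture, and it enters (2) linearly but $\epsilon_M$ only logarithmically. This is one reason the rule keeps both scores. The lower bounds concern training the block with the other layers frozen, and their top networks can be exponentially large in $p$. Additional structure could therefore allow better rates. The bounds match in $M$, $p$, $\kappa_0$, $J$ and the safety level $\delta$, but we do not claim optimal dependence on $\delta'$. Finally, the full rule requires a nonconvex maximization, which reduces to a line search for the new rate when $p\ge M$.

## References

[1] D. Cheng, Z. Liu, J. Sun, F. Xia, B. Zhang, D. Liu, Y. Zhang. A qualitative test-risk mechanism for scaling behavior in normalized residual networks. arXiv:2605.08297, 2026.

[2] J. Zhang, Z. Liu, Z. Yan, Y. Zhang, G. Tan, F. Liu, D. Cheng. Mechanisms of width scaling in normalized residual networks: The effective alignment dimension. arXiv:2607.24887, 2026.

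[3] Z. Liu, J. Zhang, Y. Zhang, G. Tan, X. Gao, F. Liu, D. Cheng. Quantifying depth sufficiency in residual neural networks: A first-order criterion. arXiv:2608.14664, 2026.

[4] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

[5] J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.

[6] F. Huang, J. Ash, J. Langford, R. Schapire. Learning deep ResNet blocks sequentially using boosting theory. ICML, 2018.

[7] A. Nitanda, T. Suzuki. Functional gradient boosting based on residual network perception. ICML, 2018.

[8] P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.

[9] J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.

[10] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.

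[11] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[12] R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.

[13] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. Annals of Statistics 47(2):783–794, 2019.

[14] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

## Appendix A. Related Work

| Prior work | Main result | What is added here |
|---|---|---|
| Cheng et al. [1] | Risk comparison with penalty $2\epsilon_M$ or $2(\epsilon_M+\epsilon_K)$ | The penalty (2), a no-harm guarantee, a rule that does not know $\mathcal D$, and lower bounds |
| Zhang et al. [2] | Probability that an infinitesimal step has a positive test margin | The size of the retained gain, and instances where alignment does not suffice |
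| Liu et al. [3] | Exact criterion for a descent direction, and estimation of the gradient norm | The sample size needed to profit from that direction |
| Lawrence et al. [9]; Carmon and Hinder [10] | Adaptation to an unknown distance in convex problems | Nonconvex losses, where the product term is unavoidable |

## Appendix B. The Local Certificate

**Lemma 1.** Fix a line $\mathbb L$ through the origin. With probability at least $1-\delta$ over $S_2$, every $\theta\in\Theta$ satisfies $|\Delta_2(\theta)-\Delta(\theta)|\le\operatorname{pen}(\theta)$.

*Proof.* **Step 1: Increments.** Put $Z=\Delta_2-\Delta$, and extend $Z$ to $\mathbb R^p$ by composing with the projection onto $\Theta$. Then $Z(0)=0$ and $Z$ is $2\Lambda$-Lipschitz. For fixed $\theta,\theta'$ and $s>0$, Hoeffding's inequality gives

$$
\mathbb P\Big(|Z(\theta)-Z(\theta')|>\Lambda\|\theta-\theta'\|\sqrt{2s/n}\Big)\le2e^{-s}. \tag{3}
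$$

**Step 2: A countable family of links.** Let $e$ be a unit vector spanning $\mathbb L$, and put $r_k=2^{-k}b$. Let $\mathcal N$ be a $1/2$-net of the unit ball of $\mathbb L^\perp$, contained in that ball, with $|\mathcal N|\le5^p$.

For $j\ge0$, $i\ge1$ and $0\le q\le i$, consider the sums

$$
\sum_{k=j}^{j+i-1}r_k(s_ke+v_k),
$$

where $s_k=\pm1/2$, the last $q$ vectors $v_k$ lie in $\mathcal N$, and the other $v_k$ are zero. A *link of type $(j,i,q)$* joins such a sum to the same sum without its last term. There are at most $2^i5^{pq}$ such links, each of length at most $\frac{\sqrt5}2r_{j+i-1}$.

Put $t_j=\log(4(j+1)^2/\delta)$. Apply (3) to every link, with $s=t_j+2i+2pq$. The total failure probability is at most

$$
2\sum_{j\ge0}\exp(-t_j)\sum_{i\ge1}\big(2\exp(-2)\big)^i\sum_{q\ge0}\big(5\exp(-2)\big)^{pq}\le2\cdot\frac{\pi^2\delta}{24}\cdot0.372\cdot3.1<\delta .
$$

Assume from now on that no link fails.

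**Step 3: Expand a parameter into links.** Let $0\ne\theta\in\Theta$, and write $\theta=ae+w$ with $w\perp e$. Choose $j\le m$ such that

$$
r_{j+1}<\|\theta\|\le r_j,\qquad r_{m+1}<\|w\|\le r_m .
$$

If $w=0$, take $m=\infty$ and $r_m=0$. Repeatedly approximating the remainder gives $a=\sum_{k\ge j}r_ks_k$ and $w=\sum_{k\ge m}r_kv_k$, with $s_k=\pm1/2$ and $v_k\in\mathcal N$.

The partial sums run from $0$ to $\theta$, and step $k$ is a link of type $(j,\,k-j+1,\,(k-m+1)_+)$. By continuity of $Z$,

$$
\begin{aligned}
|Z(\theta)|&\le\Lambda\sqrt{\frac5{2n}}\left(\sum_{k\ge j}r_k\sqrt{t_j+2(k-j+1)}+\sum_{k\ge m}r_k\sqrt{2p(k-m+1)}\right)\\
&\le\Lambda\sqrt{\frac5{2n}}\Big(2r_j\sqrt{t_j+4}+4r_m\sqrt p\Big).
\end{aligned}
$$

The second line is Jensen's inequality with $\sum_{i\ge1}2^{-i}i=2$. Now $t_j+4\le4t_j\le4t(\|\theta\|)$, $r_j\le2\|\theta\|$, $r_m\le2\|w\|$ and $8\sqrt{5/2}<13$. Hence

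$$
|Z(\theta)|\le13\Lambda\Big(\|\theta\|\sqrt{t(\|\theta\|)/n}+\|w\|\sqrt{p/n}\Big).
$$

**Step 4: Large blocks.** If $p>n$, apply the same expansion to $ae$, with the same $j$ and with $m=\infty$. Then use $|Z(\theta)|\le|Z(ae)|+2\Lambda\|w\|$. ∎

## Appendix C. Proof of Theorem 1: Population Risk

We use the following result of Lugosi and Mendelson [13]. There is an absolute constant $c_0\ge1$ with this property. For $n\ge c_0\log(2/\delta')$ there is an estimator $\hat\mu$, not depending on the distribution, such that for $n$ i.i.d. vectors with mean $\bar\mu$ and covariance $\Sigma$,

$$
\|\hat\mu-\bar\mu\|\le c_0\sqrt{\frac{\operatorname{tr}\Sigma+\lambda_{\max}(\Sigma)\log(2/\delta')}n} \tag{4}
$$

with probability at least $1-\delta'$. It applies here because $\|\zeta\|\le\Lambda$. For smaller $n$ we set $\hat\mu=0$. We take $C=52c_0$.

**Step 1: Both certificates are valid.** Conditionally on $S_1$, Lemma 1 applies to $\mathbb L$.

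For the global scores, consider the functions $\ell(f^*_{\rm old}(x),y)-\ell(f(x),y)$ with $f\in\mathcal H_{\rm new}$. They take values in $[-B_\ell,B_\ell]$. Rademacher complexity is unchanged by negation and by adding a fixed function. Symmetrization and McDiarmid's inequality, applied to each sign at level $\delta/2$, therefore give

$$
\sup_{f\in\mathcal H_{\rm new}}|\Delta_{\rm train}(f)-\Delta(f)|\le2\mathfrak r_M+2B_\ell\sqrt{\frac{\log(2/\delta)}{2M}}\le\epsilon_M .
$$

Let $E$ be the event that this bound and Lemma 1 both hold. Then $\mathbb P(E)\ge1-2\delta$.

**Step 2: Compare scores.** In this step $\tau\ge0$ is arbitrary. Let $s^*$ be the winning score. Put $H=\Lambda\|\hat\theta\|$ if it is the local score of $f_{\hat\theta}$, and $H=B_\ell$ if it is a global score. On $E$,

$$
\Delta(f_{\rm new})\ge s^*+\tau H. \tag{5}
$$

Compare $s^*$ with the local scores of $f_0$ and $f_\theta$, and with the larger of the global scores of $f_\theta$ and $f_{\rm alg}$. On $E$, for every $\theta$,

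$$
s^*\ge\max\Big\{0,\ \Delta(\theta)-2\operatorname{pen}(\theta)-\tau\Lambda\|\theta\|,\ \Delta(\theta)+\Delta_{\rm ERM}(\theta)-2\epsilon_M-\tau B_\ell\Big\}. \tag{6}
$$

With $\tau=0$, this proves the claim about the first and third entries.

**Step 3: Bound the penalty.** We show that, outside a further event of probability $\delta'$, (6) holds with $C\epsilon_{\rm loc}(\theta)$ in place of $2\operatorname{pen}(\theta)$.

If $n<c_0\log(2/\delta')$, then $t(\|\theta\|)/M\ge1/(2c_0)$. Thus $C\epsilon_{\rm loc}(\theta)\ge\Lambda\|\theta\|\ge\Delta(\theta)$, and the claim follows from $s^*\ge0$.

Otherwise assume (4). If $\bar\mu\ne0$, then, since $\hat\mu\in\mathbb L$,

$$
\operatorname{dist}(u,\mathbb L)\le1\wedge\frac{\|\hat\mu-\bar\mu\|}{\|\bar\mu\|}\le\sqrt2\,c_0\sqrt{1\wedge\kappa/M}.
$$

Projecting $\theta$ onto $\mathbb Ru$ then gives

$$
\operatorname{dist}(\theta,\mathbb L)\le\rho(\theta)+\sqrt2\,c_0\|\theta\|\sqrt{1\wedge\kappa/M}. \tag{7}
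$$

If $\bar\mu=0$, then $\rho(\theta)=\|\theta\|$ and (7) is trivial. Substituting (7) and $n=M/2$ into the penalty yields $2\operatorname{pen}(\theta)\le52c_0\,\epsilon_{\rm loc}(\theta)$. Together with (5), this proves the main inequality.

**Step 4: Line search.** Let $\theta'$ be the projection of $\theta$ onto $\mathbb L$. Then $\|\theta'\|\le\|\theta\|$ and $\Delta(\theta')\ge\Delta(\theta)-\Lambda\operatorname{dist}(\theta,\mathbb L)$.

The function $r^2t(r)$ increases on $(0,b]$. Indeed, its derivative is $2r\big(t(r)-1/\log(2b/r)\big)$, and $t(r)\ge\log8>1/\log2$. Comparing with the local score of $\theta'$ therefore gives

$$
s^*\ge\Delta(\theta)-\Lambda\operatorname{dist}(\theta,\mathbb L)-26\Lambda\|\theta\|\sqrt{t(\|\theta\|)/n}.
$$

We still have $s^*\ge0$, and we conclude as in Step 3. ∎

## Appendix D. Proof of Theorem 2: Test Risk

Condition on the training sample and on any randomness of the training algorithm. Then $f_{\rm new}$, $H$ and $\theta$ are fixed. The gain of $f_{\rm new}$ on one example lies in $[-H,H]$. That of $f_\theta$ has absolute value at most $\Lambda\|\theta\|\wedge B_\ell$. By Hoeffding's inequality, each of

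$$
\Delta_{\rm test}(f_{\rm new})\ge\Delta(f_{\rm new})-\tau_KH,\qquad D\le\Delta(\theta)+\tau_K\big(\Lambda\|\theta\|\wedge B_\ell\big)
$$

fails with probability at most $\exp(-K\tau_K^2/2)=\delta/2$.

The first inequality and (5) give $\Delta_{\rm test}(f_{\rm new})\ge s^*$. Substituting the second into (6) gives the first and third entries with probability at least $1-3\delta$. Step 3 of Appendix C gives the second entry at a further cost of $\delta'$. ∎

## Appendix E. Proof of Theorem 3: Lower Bounds

Write $\operatorname{clip}(a,c)=\max\{-c,\min\{a,c\}\}$. We use two elementary facts.

First, a finite sum of $L$-Lipschitz functions on Euclidean space is $L$-Lipschitz if their non-vanishing sets are pairwise disjoint. Indeed, these sets are open, so a segment joining two of them contains a point where all the functions vanish.

Second, for probability measures $P\ll Q$, the Cauchy–Schwarz inequality gives

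$$
P(A)^2\le Q(A)\,\mathbb E_Q\big[(dP/dQ)^2\big]. \tag{8}
$$

We apply (8) to the joint law of the sample and the internal randomness of the rule.

### E.1 Realization by a network

**Lemma 2.** Let $X$ be a finite set with labels $y(x)\in\{\pm1\}$. For $x\in X$, let $\phi_x:\mathbb R^p\to\mathbb R$ be piecewise linear, $1$-Lipschitz, and linear near $0$, with $\phi_x(0)=0$. There is a network of the form in Theorem 3 such that

$$
\ell(f^*_{\rm old}(x),y(x))-\ell(f_\theta(x),y(x))=\phi_x(\theta)\qquad\text{for }\|\theta\|\le1/2 .
$$

Assumptions 1 and 2 hold with $\Lambda=1$ for every distribution on $X$.

*Proof.* Identify $X$ with a subset of $\{\pm1\}^N$ for some $N\ge p$. Let $f_{\rm bot}$ be RMSNorm with unit scale, which fixes these points. Take

$$
h_\theta(z)=(\theta,0)\,\frac{\|z\|_1}N,\qquad\ell(a,y)=\min\{2,(1-ya)_+\}.
$$

The block is a zero-initialized output projection applied to a ReLU feature, and $h_\theta(x)=(\theta,0)$ on $X$. With $\pi$ the projection onto the first $p$ coordinates, put

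$$
f_{\rm top}(z)=\sum_{x\in X}y(x)\operatorname{clip}\Big(\phi_x(\pi(z-x)),\ (1-\|z-x\|_\infty)_+\Big).
$$

The summands are $1$-Lipschitz and have disjoint non-vanishing sets, so $f_{\rm top}$ is $1$-Lipschitz. It is continuous and piecewise linear, and every such function is computed by a ReLU network [14].

At $z=x+(\theta,0)$ with $\|\theta\|\le1/2$, only the summand of $x$ can be nonzero, and it is not clipped. The loss there is $1-\phi_x(\theta)$. Both assumptions follow, since $X$ is finite. ∎

It therefore suffices to specify the functions $\phi_x$ and the law of $x$. Then $\Delta(\theta)=\mathbb E\phi_x(\theta)$ and $\zeta=-\nabla\phi_x(0)$.

### E.2 Part (a)

**Step 1: A packing.** Put $q=p-1$ and write $\mathbb R^p=\mathbb Re_1\oplus\mathbb R^q$. Let $W\subset\{\pm q^{-1/2}\}^q$ be a maximal set with pairwise Hamming distances at least $q/4$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of the cube. Hence $|W|\ge e^{q/8}>1$. For $w\in W$, put

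$$
m_w=1-\max_{w'\in W\setminus\{w\}}\langle w,w'\rangle\ge\tfrac12,\qquad
V_w(\theta)=\Big(\min_{w'\in W\setminus\{w\}}\langle w-w',\theta\rangle-\varepsilon\Big)_+ .
$$

The functions $V_w$ are $2$-Lipschitz and vanish near $0$. Their non-vanishing sets are disjoint, because $V_w(\theta)>0$ forces $w$ to be the unique maximizer of $\langle\cdot,\theta\rangle$ on $W$.

**Step 2: The network.** Put $\alpha=\frac18\sqrt{1\wedge\kappa_0/M}$ and $\alpha'=\max\{\alpha,\omega\}$. Since $\Gamma>0$, we have $\alpha'>0$. An input is a pair $x=(\xi,\beta)$ with $\xi\in\{\pm1\}^q$ and $\beta=(\beta_0,\dots,\beta_q)\in\{\pm1\}^{q+1}$. Define

$$
\nu_x=G\sqrt{1-\alpha^2}\,e_1+\frac{\sigma\xi}{\sqrt q},\qquad\chi_w(\beta)=\beta_0\prod_{i:\,w_i<0}\beta_i,
$$

$$
\phi_x(\theta)=\operatorname{clip}\big(\langle\nu_x,\theta\rangle,\varepsilon\big)+\frac14\sum_{w\in W}\chi_w(\beta)V_w(\theta).
$$

Since $\|\nu_x\|\le1/2$, each of the two parts is $1/2$-Lipschitz. Lemma 2 applies, and $\zeta=-\nu_x$.

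**Step 3: The distributions.** Put $a=G\alpha/\sigma$, with $a=0$ if $\sigma=0$, and put $\gamma_w=4\Gamma/(\alpha'm_w)$. The definition of $\alpha$ and the hypothesis on $\Gamma$ give

$$
a\le\frac1{8\sqrt M},\qquad\gamma_w\le\frac18\sqrt{1\wedge p/M}. \tag{9}
$$

Under $P_w$, the coordinates $\xi_i$ are independent with means $a\sqrt q\,w_i$. Independently, $\beta$ has density $1+\gamma_w\chi_w$ with respect to the uniform law. Then

$$
\mathbb E\nu_x=Gu,\qquad u=\sqrt{1-\alpha^2}\,e_1+\alpha w,\qquad\operatorname{tr}\Sigma\le\sigma^2 .
$$

Thus each $P_w$ defines an instance, and all these instances share one network. The $\chi_w$ are distinct nonconstant characters of the cube, so $\mathbb E\chi_{w'}=\gamma_w\mathbf 1\{w'=w\}$. Consequently, under $P_w$,

$$
\Big|\Delta(\theta)-\frac{\gamma_w}4V_w(\theta)\Big|\le\varepsilon. \tag{10}
$$

**Step 4: The jumpboard.** Let $v=\sqrt{1-\alpha'^2}\,e_1+\alpha'w$. Its angle with $u$ is at most $\arcsin\omega$. So $v$ is a descent direction with $\rho(v)\le\omega$, and $v=u$ when $\omega=0$. Moreover, $V_w(\eta v)=(\eta\alpha'm_w-\varepsilon)_+$. By (10), $|\Delta(\eta v)-\Gamma\eta|\le2\varepsilon$.

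**Step 5: The valley cannot be found.** The events $A_w=\{V_w(\hat\theta)>0\}$ are disjoint. Let $Q$ be the uniform law on inputs. Some $w$ satisfies $Q^M(A_w)\le1/|W|\le e^{-q/8}$. By (9) and $p\le2q$,

$$
\mathbb E_{Q^M}\Big[\big(dP_w^M/dQ^M\big)^2\Big]=\big((1+a^2)^q(1+\gamma_w^2)\big)^M\le e^{(q+p)/64}\le e^{3q/64}.
$$

Now (8) gives $P_w^M(A_w)\le e^{-5q/128}\le e^{-p/64}$. By (10), under $P_w$ the event $\Delta(\hat\theta)>\varepsilon$ is contained in $A_w$. ∎

### E.3 Part (b)

For $0\le j<J$, put $\eta_j=2^{-j}b$ and $T_j(s)=(\eta_j/4-|s-\eta_j|)_+$. These functions have disjoint supports and vanish near $0$. For $x=(x_0,\dots,x_{J-1})\in\{\pm1\}^J$, let

$$
\phi_x(\theta)=\operatorname{clip}(G\theta_1,\varepsilon/2)+\frac12\sum_jx_jT_j(\theta_1).
$$

Lemma 2 applies. Every law of $x$ gives an instance, with $u=e_1$ and $\Sigma=0$.

Put $\gamma=8\Gamma\le1/4$. Under $Q$, the coordinates of $x$ are independent with mean $-\gamma$. The law $P_j$ differs only in that $x_j$ has mean $+\gamma$. Under $P_j$ we have $\Delta(\eta_ju)\ge\gamma\eta_j/8=\Gamma\eta_j$.

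The events $A_j=\{\gamma T_j(\hat\theta_1)>\varepsilon\}$ are disjoint, and on each of them the gain under $Q$ is negative. By safety, some $j$ satisfies $Q^M(A_j)\le\delta/J$. Also,

$$
\mathbb E_{Q^M}\Big[\big(dP_j^M/dQ^M\big)^2\Big]=\Big(1+\frac{4\gamma^2}{1-\gamma^2}\Big)^M\le e^{8M\gamma^2}\le(J/\delta)^{1/2}.
$$

By (8), $P_j^M(A_j)\le(\delta/J)^{1/4}$. Outside $A_j$, the gain under $P_j$ is at most $\varepsilon$. ∎

### E.4 Part (c)

Use the construction of part (b) with $J=1$ and the law $P_0$, but with clipping level $\varepsilon_1=\varepsilon/(K+1)$. Again $\Delta(bu)\ge\Gamma b$. If $\bar x$ is the mean of the $K$ test signs, then

$$
\Delta_{\rm test}(\hat\theta)\le\varepsilon_1+\tfrac12\bar x\,T_0(\hat\theta_1).
$$

For unbiased signs, $\bar x<0$ has probability at least $1/4$. Apply (8) with the unbiased law as $P$ and $P_0^K$ as $Q$. The second moment is $(1-\gamma^2)^{-K}$, so

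$$
P_0^K(\bar x<0)\ge\tfrac1{16}(1-\gamma^2)^K\ge\tfrac1{16}e^{-2K\gamma^2}\ge\tfrac1{16}\delta^{1/8}.
$$

The event $A=\{T_0(\hat\theta_1)>2K\varepsilon_1\}$ is independent of $\bar x$. Since $\bar x<0$ implies $\bar x\le-1/K$, the test gain is negative on $A\cap\{\bar x<0\}$. Test-safety gives $\mathbb P(A)\le16\delta^{7/8}$. Outside $A$, the test gain is at most $(K+1)\varepsilon_1=\varepsilon$. ∎

## Appendix F. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* We use the identity

$$
\Big(1\wedge\frac{\kappa_0}M\Big)\Big(1\wedge\frac pM\Big)=\min\Big\{1,\ \frac pM,\ \frac{\kappa_0p}{M^2},\ \frac{\kappa_0}M\Big\}. \tag{11}
$$

**Upper bound.** Apply Theorem 1 with $\epsilon_M=\infty$, with $\delta/2$ in place of $\delta$, and with $\delta'=1/8$. This gives a $\delta$-safe block rule. We have $\kappa\le4\kappa_0$, and $t(\eta)\le\log(8J^2/\delta)\le2\log(J/\delta)$ for $\eta\ge2^{1-J}b$.

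By (2) and (11), $C\epsilon_{\rm loc}(\eta u)\le\Gamma\eta/2$ once $M$ exceeds a large absolute multiple of the stated expression. The rule then keeps half the margin with probability at least $1-\delta-1/8\ge3/4$.

**Lower bound.** Take $\varepsilon=2^{-J-1}b\,\Gamma$. If $M\le\log(J/\delta)/(32\Gamma)^2$, Theorem 3(b) bounds the success probability by $100^{-1/4}<3/4$. This gives the first term, which also dominates the second up to a constant when $p<19$.

Now let $p\ge19$, and suppose that $M$ is at most $2^{-20}$ times the minimum in the corollary. By (11), the hypothesis of Theorem 3(a) holds with $\omega=0$ and with $2\Gamma$ in place of $\Gamma$. The resulting instance has $\Delta(bu)\ge2\Gamma b-2\varepsilon\ge\Gamma b$. The success probability is at most $e^{-19/64}<3/4$. ∎

*Proof of Proposition 1.* Let inputs be uniform on a set $X$ of size $2M$. Draw the labels $y(x)$ and one further sign $s$ independently and uniformly. Given the set $S$ of training inputs, apply Lemma 2 with

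$$
\phi_x(\theta)=s\,\theta\,\mathbf 1\{x\notin S\}.
$$

Then $\Delta(\theta)=s\theta(1-|S|/2M)$. Hence $\|\bar\mu\|\ge1/2$, $\Delta(\eta u)\ge\eta/2$ and $\operatorname{tr}\Sigma\le1/4$.

The network depends on $s$ only through the products $s\,y(x)$ for $x\notin S$. These products and the labeled sample are jointly independent of $s$. Therefore $s\hat\theta>0$ has probability at most $1/2$ on average over $(y,s)$, and so for some fixed choice of $(y,s)$. ∎
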